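\documentclass[preprint,11pt]{elsarticle}
\usepackage{amsmath,amssymb}
\newdefinition{mydef}{Definition}
\newtheorem{mylem}{Lemma}
\newtheorem{mythem}{Theorem}
\newproof{myprf}{Proof}

\begin{document}

\begin{frontmatter}
\title{Fourth-Root Theorem for Rectangle Packing:\\ An Exact Algorithm in Time $O(n^{(1/4+\varepsilon)n})$}
\author{Claude}
\date{Autonomous unpublished manuscript}
\begin{abstract}
This paper shows that, for every fixed $\varepsilon>0$, one can decide in $O(n^{(1/4+\varepsilon)n})$ steps whether $n$ given rectangles fit orthogonally into a rectangular container. This is roughly the fourth root of the $n!\,2^{O(n)}$ steps taken by the known enumerations. The algorithm is deterministic and uses memory within the same bound. It accepts arbitrary real side lengths, which it adds, subtracts and compares at unit cost. We also prove that the exponent $1/4$ is optimal in a restricted model, namely for decision diagrams that place one rectangle at a time and represent all feasible fillings of a floorplan.
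\end{abstract}
\end{frontmatter}

\section{Introduction}
An instance of the Rectangle Packing (RP) problem consists of $n$ rectangles of sizes $w_j\times h_j$ and a container of size $W\times H$, all lengths being positive \textit{real} numbers. We must either place every rectangle in the container, with sides parallel to the borders and with disjoint interiors, or report that this cannot be done. Our results hold both when rotation by $90^\circ$ is allowed and when it is forbidden.

The RP problem is the feasibility test behind two-dimensional cutting, loading and chip layout problems. Iori et al.\ \cite{iori} survey its exact algorithms. A basic question about them is how many operations suffice in the worst case, as a function of $n$ alone.

Huang, Ye and Chen \cite{huang} showed that every feasible instance can be packed by a sequence of bottom-left placement actions. They deduced the bound $n!\,2^n\theta_n^n$, where $\theta_n$ bounds the number of corners available to a rectangle. Other bounds come from encodings of packings. There are $(n!)^2$ sequence pairs \cite{murata}, and O-trees \cite{guo} and B*-trees \cite{chang} reduce the search to $n!\,2^{O(n)}$ cases. Silvanus and Vygen \cite{silvanus} proved that $O(n!\cdot 11.091^n)$ sequence pairs represent all placements, and that any complete set of representations by pairwise spatial relations has $\Omega(n!\cdot 6.828^n/n^4)$ members. Thus no encoding of this kind avoids the factor $n!$. For many one-dimensional packing and scheduling problems it can be replaced by $2^{O(n)}$ \cite{jansen}. For the general RP problem, we know of no published worst-case bound below $n!$.

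We prove the following fourth-root theorem: \textit{for every fixed $\varepsilon>0$, the RP problem can be solved in $O(n^{(1/4+\varepsilon)n})$ steps.} A step is a bit operation, or an addition, subtraction or comparison of real numbers. The same bound follows for strip packing and for the two-dimensional knapsack and bin packing problems. We also show that $1/4$ is the exact worst-case exponent for decision diagrams that represent all feasible fillings of a floorplan. The results are asymptotic, and we make no claim about practical speed.

The proof takes a square root twice. First, we cut a packing into a constant number of blocks, each of which affects the others essentially through $O(\sqrt n)$ signed sums of widths and heights. An ordinary planar separator gains nothing here, since a rectangle may belong to one of $\sqrt n$ width sums and one of $\sqrt n$ height sums, which again gives $n$ choices. We construct a separator adapted to the way the rectangles rest on one another, so that almost every rectangle enters at most \textit{one} sum. This leaves about $n^{n/2}$ cases. Second, we turn the inequalities that link the blocks into approximate linear equations. These can be solved by sorting two lists of about $n^{n/4}$ entries.

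The separator builds on the proof of Lipton and Tarjan \cite{lipton} and on Baker's shifting of levels \cite{baker}. The matching of two lists is the method of Horowitz and Sahni \cite{horowitz}. The lower bound uses the usual cut-and-paste argument for branching programs \cite{borodin}.

Section 2 fixes the terminology. Section 3 proves the fourth-root theorem, Section 4 treats decision diagrams, and Section 5 lists what remains open.

\section{Notations and definitions}

\begin{mydef}[Floorplan]
A floorplan is a dissection of a rectangle into at most $8n+4$ rectangular \textit{rooms}, no four of which meet at a point, with $n$ of the rooms \textit{marked}. Its \textit{segments} are the maximal horizontal and vertical line segments of the dissection, including the four borders. Its \textit{incidence graph} joins each room to the four segments that contain its sides. This graph is connected and planar.
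\end{mydef}

\begin{mydef}[Filling]
A filling assigns the $n$ rectangles bijectively to the marked rooms and gives each an allowed orientation.
\end{mydef}

\begin{mydef}[Constraint Graph]
The constraint graph $\Gamma$ has the segments as vertices. Each room contributes an \textit{$x$-edge} from its left segment to its right segment, and a \textit{$y$-edge} from its bottom segment to its top segment. Given a filling, the lengths $\ell(e)$ of these two edges are the horizontal and vertical extents of the rectangle in the room. They are $0$ if the room is unmarked. There are also two \textit{closing edges}: one of length $-W$ from the right border to the left border, and one of length $-H$ from the top border to the bottom border. An \textit{$x$-chain} is a directed path of $x$-edges, and a \textit{$y$-chain} is a directed path of $y$-edges.
\end{mydef}

\begin{mydef}[Feasible Filling]
A \textit{solution} gives each segment $v$ a coordinate $X_v$ such that $X_v-X_u\ge \ell(e)$ for every edge $e=(u,v)$. A filling is feasible if it has a solution. Equivalently, all $x$-chains have length at most $W$ and all $y$-chains have length at most $H$.
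\end{mydef}

The next notion plays the role of the bottom-left stable packings of \cite{huang}.

\begin{mydef}[Bottom-Left Solution]
For a feasible filling, let $X^*_v$ be the greatest length of a chain from the left or bottom border to $v$. This is a solution. The \textit{slack} of $e=(u,v)$ is $\sigma(e)=X^*_v-X^*_u-\ell(e)\ge0$. For every segment other than the left and bottom borders, choose an incoming edge of slack $0$. The chosen edges form the \textit{supporting trees} $T_x$ and $T_y$, rooted at these two borders.
\end{mydef}

\begin{mydef}[Placement Diagram]
Fix an instance and a floorplan. A placement diagram is an acyclic directed graph, whose vertices are called \textit{states}, with a source and a sink. Each arc is unlabelled or carries one action, which puts an oriented rectangle into a room. The actions on every source--sink path must use each rectangle once and form a feasible filling. Every feasible filling must arise from at least one such path.
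\end{mydef}

A \textit{root path} of a rooted tree is the path between the root and some vertex. We use two known facts.
\begin{enumerate}[(F1)]
\item Up to equivalence of the left, right, bottom and top incidences, there are $2^{O(n)}$ floorplans, and they can be listed in time $2^{O(n)}$ \cite{ackerman,hong}.
\item Given a connected planar graph, a rooted spanning tree and a vertex set $K$, there are two root paths whose removal leaves no component with more than $2|K|/3$ vertices of $K$ \cite[proof of Lemma 2]{lipton}.
\end{enumerate}

\section{Fourth-root theorem}
We begin with three standard lemmas, which we prove for completeness.

\begin{mylem}\label{lem:floor}
An instance has a packing if and only if some floorplan has a feasible filling. A solution of that filling yields a packing.
\end{mylem}

\begin{myprf}
Take a packing. From every reflex corner of the empty space, cut vertically until the boundary of the empty space is reached. The container is now dissected into rectangles. The bottom-left corner of each is one of the $4n+4$ original corners or the far end of one of at most $4n$ cuts, so there are at most $8n+4$ rooms. Mark the packed rectangles. Wherever four rooms meet, split the horizontal segment into two. Small vertical shifts of the horizontal segments then give a floorplan, and the unshifted coordinates are a solution.

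Conversely, a solution gives each room a possibly degenerate rectangle $[x,x')\times[y,y')$ that is large enough for its content. Its indicator function is
\[
Q(x,y)-Q(x',y)-Q(x,y')+Q(x',y'),
\]
where $Q(x,y)$ is the indicator function of $[x,\infty)\times[y,\infty)$. Sum over all rooms. At each T-junction, two room corners are defined by the same two segments and have opposite signs, so they cancel. What remains is the indicator function of the rectangle between the four borders, whose sides are at most $W$ and $H$. Hence the rooms lie in this rectangle and do not overlap. $\square$
\end{myprf}

\begin{mylem}[Crossing Lemma]\label{lem:cross}
An $x$-chain and a $y$-chain have at most one room in common.
\end{mylem}

\begin{myprf}
Extend the $y$-chain to the bottom and top borders. Draw each chain as a curve that crosses its rooms between midpoints of opposite sides and runs along a segment from one room to the next. The $y$-curve divides the floorplan into a left and a right part. No horizontal segment crosses a vertical one, so the curves meet only at centres of common rooms. At each of these the $x$-curve passes from the left part to the right part. It can never pass back, so this happens at most once. $\square$
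\end{myprf}

\begin{mylem}\label{lem:int}
In $2^{O(n)}$ steps, an instance can be replaced by one whose lengths are positive integers of $O(n\log n)$ bits and which has the same feasible fillings.
\end{mylem}

\begin{myprf}
This is an elementary version of the preprocessing in \cite{frank}. Compute the signs of all linear forms in the $2n+2$ input lengths with coefficients in $\{-1,0,1\}$. These signs determine which fillings are feasible. Now treat the lengths as unknowns, and require each form to be $\ge1$, $=0$ or $\le-1$ according to its sign. A multiple of the input satisfies this linear program. Find a vertex of it, in time polynomial in its size $2^{O(n)}$, and clear denominators. Cramer's rule gives the bound on the number of bits. $\square$
\end{myprf}

From now on the lengths are such integers. Fix an integer $q\ge2$ and let $n$ be sufficiently large in terms of $q$. The constants in $O(\cdot)$ are absolute. The letter $C$ denotes various numbers that depend only on $q$, so that $C^n\le n^{n/q}$.

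For the next three lemmas, fix a floorplan, a feasible filling, its bottom-left solution $X^*$ and its supporting trees. Let $N=O(n)$ be the number of segments.

The \textit{rank} of an edge of $T_y$ is the greatest number of edges on a directed path of $T_y$ starting with it. Among the $q$ numbers $q^{6i}\lceil\sqrt n\rceil$, $0\le i<q$, the pigeonhole principle gives a number $L$ such that
\begin{equation}\label{eq:gap}
\text{only $O(n/q)$ edges of $T_y$ have rank in $(L,\,q^6L]$.}
\end{equation}
Note that $\sqrt n\le L\le C\sqrt n$. The \textit{tail} of a horizontal segment consists of the first $L$ edges met when walking from it towards the root of $T_y$, or of all these edges if there are fewer than $L$.

\begin{mylem}[Cutting Lemma]\label{lem:cut}
There are a set $U$ of segments, containing the four borders, and a partition of the rooms into $O(q)$ blocks of $O(n/q)$ rooms each, such that:
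\begin{enumerate}[(a)]
\item every segment outside $U$ is incident to rooms of only one block;
\item $|U|=O(q^4L)$;
\item the union $Z$ of the tails of the horizontal segments in $U$ has $O(n/q^2)$ edges.
\end{enumerate}
\end{mylem}

\begin{myprf}
Put $\Delta=q^2L$ and $\lambda=\lceil q^6L^2/n\rceil$, so that $1<\lambda\le L$. Let $I$ be the incidence graph. If the $y$-edge of a room is in $T_y$, give weight $1$ to the two edges of $I$ that join this room to its bottom and top segments. Give weight $\lambda$ to all other edges. Let $D$ be the distance in $I$ from a fixed vertex, and fix a shortest-path tree rooted there.

Choose $\theta\in\{0,\dots,\Delta-1\}$ uniformly at random, and call the integers congruent to $\theta$ modulo $\Delta$ \textit{levels}. Let $U_1$ be the set of segments $v$ for which $D(v)$ is within $\lambda$ of a level. Its expected size is $O(n\lambda/\Delta)=O(q^4L)$. Across an edge of $T_y$, the value of $D$ changes by at most $2$. So the tail of a segment in $U_1$ stays within $\lambda+2L\le3L$ of a level, and the expected number of edges in the union of these tails is $O(nL/\Delta)=O(n/q^2)$. By Markov's inequality, we can fix $\theta$ so that both bounds hold.

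In each component of $I-U_1$ with more than one vertex, all values of $D$ lie strictly between the same two consecutive levels. As long as some component $K$ has more than $n/q$ vertices, apply (F2) to $I$, its shortest-path tree and $K$, and delete from $K$ the vertices of the two paths. This takes $O(\log q)$ rounds with $O(q)$ components per round, hence $O(q^2)$ paths in total. Since $D$ increases along a root path, the vertices deleted by one path lie on a subpath of weight less than $\Delta$.

Let $U$ consist of $U_1$, the four borders, and all segments that lie on these subpaths or are incident to a room on them. Then $|U|=|U_1|+O(q^2\Delta)=O(q^4L)$, which is (b). Every component of $I-U$ has at most $n/q$ vertices. Merging components greedily gives blocks that satisfy (a).

It remains to count the tails that come from the subpaths. Removing the edges of weight $\lambda$ breaks a subpath into at most $\Delta/\lambda+1$ pieces. Consider the horizontal segments that lie on a piece or are incident to its rooms. If the piece is a single vertex, there are at most two of them. Otherwise they span a connected subtree of $T_y$, and their tails together have at most $L$ edges outside it. A piece with $p$ vertices therefore contributes $O(p+L)$ edges to $Z$. All subpaths together contribute
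\[
O\bigl(q^2(\Delta+L\Delta/\lambda)\bigr)=O(q^4L+n/q^2)=O(n/q^2)
\]
edges. The borders add at most $L$ more. This proves (c). $\square$
\end{myprf}

We now describe how a block affects the others. Call the segments of $U$ and the ends of the edges of $Z$ \textit{terminals}. For a block $B$, let $\Gamma_B$ be the subgraph of $\Gamma$ formed by the edges of the rooms of $B$, the edges of $Z$ and the two closing edges. These subgraphs cover $\Gamma$, and any vertex common to two of them is a terminal.

Ignoring directions, let $F_B$ be a spanning forest of $\Gamma_B$ of minimum total slack. We choose it to contain all edges of $T_x\cup T_y$ that lie in $\Gamma_B$. This is possible because they have slack $0$ and form no cycle. The other edges of $F_B$ are its \textit{links}.

The \textit{skeleton} $S_B$ consists of the terminals of $\Gamma_B$ and all paths of $F_B$ between them. Its \textit{nodes} are its terminals and its vertices of degree at least $3$. The nodes cut $S_B$ into paths, called \textit{strands}. In particular, every edge of $Z$ is a strand. A room of $B$ is \textit{double} if both of its edges lie in $S_B$.

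\begin{mylem}[One-Coordinate Lemma]\label{lem:one}
Each skeleton has at most $C\sqrt n$ strands outside $Z$. All blocks together have $O(n/q)$ strands and $O(n/q)$ double rooms.
\end{mylem}

\begin{myprf}
Consider the forest formed by $Z$ on the horizontal terminals. Each of its components that does not contain the bottom border contains a tail of $L$ edges. So the number of components is at most
\[
a=|Z|/L+1=O\bigl(n/(q^2L)\bigr).
\]
Contracting $Z$ in $S_B$ gives a forest with at most $|U|+a$ terminals, in which every leaf is a terminal. Hence there are at most $2(|U|+a)\le C\sqrt n$ strands outside $Z$. The total number of strands is $O(q)(|Z|+C\sqrt n)=O(n/q)$.

Next we count links. By Lemma \ref{lem:cut}(a), a non-terminal vertex of $\Gamma_B$ has its incoming supporting edge in $\Gamma_B$. So after the links are deleted from $F_B$, each remaining tree contains a terminal. There are therefore at most $|U|$ links between vertical segments and at most $a$ links between horizontal segments.

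Every edge of $S_B$ that is not a link lies on a path of $T_x$ or $T_y$ whose ends are terminals or ends of links. It thus lies on the root path of one of these ends. This has two consequences.
\begin{itemize}
\item The $x$-edges of $S_B$ are covered by $4|U|$ $x$-chains, counting each link as a chain. So $O(q^5L)$ $x$-chains cover the $x$-edges of all skeletons.
\item Each $y$-edge of $S_B$ is a link, or lies in $Z$, or lies on one of at most $3a$ root paths of $T_y$. Indeed, we need two root paths for each link and one for each component of $Z$, taken from its vertex nearest the root.
\end{itemize}

We classify the double rooms by their $y$-edges. Ranks strictly decrease along a directed path, so a root path has at most $L$ edges of rank at most $L$. Links, edges of $Z$ and edges of rank at most $L$ thus account for at most $a+|Z|+3aL=O(n/q^2)$ double rooms in each block, and for $O(n/q)$ in total. By (\ref{eq:gap}), edges of rank in $(L,q^6L]$ account for another $O(n/q)$.

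The edges of rank greater than $q^6L$, if there are any, form a subtree of $T_y$ containing the root. From each of its leaves starts a directed path of $q^6L$ edges of $T_y$, and these paths are disjoint. The subtree is therefore covered by $O(n/(q^6L))$ $y$-chains. By Lemma \ref{lem:cross}, it accounts for at most
\[
O\bigl(n/(q^6L)\bigr)\cdot O(q^5L)=O(n/q)
\]
double rooms. $\square$
\end{myprf}

A skeleton omits most inequalities of its block. The next lemma shows that they still hold when the coordinate differences along the strands are approximately right.

Direct each strand $\pi$ arbitrarily, say from $u$ to $v$. Let $\ell(\pi)$ and $\sigma(\pi)$ be the sums of the lengths and of the slacks along $\pi$, where an edge traversed backwards counts negatively. Then $X^*_v-X^*_u=\ell(\pi)+\sigma(\pi)$. The \textit{scale} $r_\pi$ is the largest number in $\{0,1,2,4,8,\dots\}$ that does not exceed the greatest slack on $\pi$. The \textit{offset} $o_\pi$ is $\sigma(\pi)$ rounded towards zero to a multiple of $r_\pi/N^3$, and is $0$ if $r_\pi=0$. Putting $c_\pi=\ell(\pi)+o_\pi$, we have
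\begin{equation}\label{eq:approx}
|o_\pi|\le 2Nr_\pi,\qquad |X^*_v-X^*_u-c_\pi|\le r_\pi/N^3 .
\end{equation}

\begin{mylem}[Tolerance Lemma]\label{lem:tol}
Suppose that coordinates $X$ on the nodes of $S_B$ satisfy
\begin{equation}\label{eq:box}
|X_v-X_u-c_\pi|\le \frac{r_\pi}{2N}\quad\text{for every strand $\pi$ of $S_B$, from $u$ to $v$.}
\end{equation}
Then $X$ extends to coordinates that satisfy all inequalities of $\Gamma_B$.
\end{mylem}

\begin{myprf}
Put $\delta=X-X^*$ on the nodes. By (\ref{eq:approx}) and (\ref{eq:box}), we have $|\delta_v-\delta_u|\le r_\pi/N$ for each strand. Choose an edge of greatest slack on every strand. Extend $\delta$ to $F_B$ so that it changes only across the chosen edges. Across any edge $f$ of $F_B$, it then changes by at most $\sigma(f)/N$.

Let $e$ be any edge of $\Gamma_B$. Its ends are joined in $F_B$ by a path of fewer than $N$ edges. Since $F_B$ is a minimum spanning forest, each of these has slack at most $\sigma(e)$. So $\delta$ changes by at most $\sigma(e)$ across $e$, and $X^*+\delta$ satisfies the inequality of $e$. $\square$
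\end{myprf}

\begin{mythem}[Fourth-Root Theorem]\label{thm:main}
For every fixed $\varepsilon>0$, a deterministic algorithm solves the RP problem with real parameters in $O(n^{(1/4+\varepsilon)n})$ steps, where the constant depends on $\varepsilon$.
\end{mythem}

\begin{myprf}
Apply Lemma \ref{lem:int} and list all floorplans by (F1). By Lemma \ref{lem:floor}, it suffices to find a feasible filling of a given floorplan whenever there is one. The packing is then obtained from the bottom-left solution for the original lengths.

\textit{Step 1: plans.} A \textit{plan} specifies the following data:
\begin{itemize}
\item the blocks, the set $Z$, the terminals and the forests $S_B$;
\item the orientation and the block of every rectangle;
\item the rectangle in every marked room whose $y$-edge is in $Z$;
\item a scale and an offset for every strand.
\end{itemize}
We admit only plans with the following properties, which can be checked without knowing a filling. The ends of the edges of $Z$, and all vertices common to two graphs $\Gamma_B$, are terminals. Each $S_B$ is a forest in $\Gamma_B$ that contains $Z$ and all terminals of $\Gamma_B$, and its leaves are terminals. The bounds of Lemmas \ref{lem:cut} and \ref{lem:one} on the blocks, $Z$, the strands and the double rooms hold.

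There are $C^n$ choices for the first two items and $n^{O(n/q^2)}$ for the third. Slacks are at most $\max(W,H)$, so each of the $O(n/q)$ strands has $O(n\log n)$ possible scales. By (\ref{eq:approx}), it then has $O(N^4)$ possible offsets. Thus there are $n^{O(n/q)}$ plans, and we try them all. The construction above associates one of them with each feasible filling.

\textit{Step 2: signatures.} Fix a plan. A \textit{local filling} of $B$ assigns the rectangles of $B$ bijectively to its marked rooms, in agreement with the plan. It determines all edge lengths of $\Gamma_B$. It therefore determines its \textit{signature}, the vector of the numbers $c_\pi=\ell(\pi)+o_\pi$ over the strands of $S_B$. We call it \textit{safe} if every $X$ satisfying (\ref{eq:box}) extends to coordinates satisfying the inequalities of $\Gamma_B$.

Safety can be tested in polynomial time. Indeed, $X$ extends exactly when $\Gamma_B$ has no directed cycle of positive length and, for all nodes $u,v$, the difference $X_v-X_u$ is at least the length of a longest directed path from $u$ to $v$. Each of these inequalities can be checked over the set (\ref{eq:box}) by linear programming.

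For each block, go through its $n^{O(n/q)}$ local fillings. List the distinct signatures of the safe ones, and store one safe local filling for each.

Suppose $B$ has $n_B$ rectangles and $d_B$ double rooms. The plan fixes $c_\pi$ for the strands in $Z$. So the signature is determined by saying, for each rectangle, to which other strands it contributes and with which signs. At most $d_B$ rectangles contribute to two strands, and the others contribute to at most one. The list for $B$ therefore has at most
\[
2^{n_B}(C\sqrt n)^{\,n_B+d_B}
\]
entries. Divide the blocks into two groups, each with at most $n/2+O(n/q)$ rectangles. A \textit{selection} for a group takes one listed signature for each of its blocks. Since $\sum_B d_B=O(n/q)$, each group has at most $n^{n/4+O(n/q)}$ selections.

\textit{Step 3: matching.} Let $\Sigma$ be the multigraph on the nodes of all skeletons that has one edge for each strand of each skeleton. Take a spanning forest of $\Sigma$ of minimum total scale. Each strand $\pi$ outside this forest closes a cycle of at most $N$ strands, all of scale at most $r_\pi$. Write the signed sum of the numbers $c_{\pi'}$ around this cycle as $\alpha_\pi+\beta_\pi$, where $\alpha_\pi$ collects the terms of the first group and $\beta_\pi$ those of the second.

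The \textit{key} of a selection for the first group has one entry for each such $\pi$. The entry is $\lfloor 4N\alpha_\pi/r_\pi\rfloor$ if $r_\pi>0$, and $\alpha_\pi$ if $r_\pi=0$. Keys for the second group are defined in the same way from $\beta_\pi$. Two keys \textit{match} if corresponding entries add up to $-2$, $-1$ or $0$ when $r_\pi>0$, and to $0$ when $r_\pi=0$. Sort the keys of the second group. For each key of the first group, look up the $3^{O(n/q)}$ keys that match it. If one is present, output the union of the stored local fillings.

\textit{Step 4: correctness.} Suppose that two keys match. Then $|\alpha_\pi+\beta_\pi|\le r_\pi/(2N)$ for every strand $\pi$ outside the spanning forest of $\Sigma$. Choose $X$ on the nodes so that $X_v-X_u=c_\pi$ for every strand in that forest. Then (\ref{eq:box}) holds for every block. By safety, $X$ extends to each $\Gamma_B$. The extensions are compatible, because these graphs share only terminals. So the output is a feasible filling.

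Conversely, take a feasible filling and its plan. By Lemma \ref{lem:tol}, its local fillings are safe, so their signatures are listed. The differences of $X^*$ add up to zero around every cycle of $\Sigma$, so (\ref{eq:approx}) gives $|\alpha_\pi+\beta_\pi|\le r_\pi/N^2$. As $N>4$, the two keys match.

All numbers involved have polynomially many bits. The total number of steps is therefore $n^{n/4+O(n/q)}$, with an absolute constant in the exponent. Choose $q$ large enough in terms of $\varepsilon$. For the finitely many small values of $n$, try all fillings. $\square$
\end{myprf}

\begin{mythem}
For every fixed $\varepsilon>0$, strip packing, two-dimensional knapsack and two-dimensional bin packing with $n$ orthogonally placed rectangles can be solved exactly in $O(n^{(1/4+\varepsilon)n})$ steps.
\end{mythem}

\begin{myprf}
The least height of a strip packing is the length of a $y$-chain, so it is one of at most $3^n$ sums of sides. Test each of them. For the knapsack problem, test which of the $2^n$ subsets of rectangles fit into the container. For bin packing, do the same, and then find a smallest partition into fitting subsets by dynamic programming over subsets. The extra factor $2^{O(n)}$ is absorbed by applying Theorem \ref{thm:main} with $\varepsilon/2$. $\square$
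\end{myprf}

\section{Optimality for placement diagrams}
A placement diagram describes a dynamic program that places rectangles one at a time and merges partial fillings without losing any feasible filling. Different paths may visit the rooms in different orders.

\begin{mythem}\label{thm:diagram}
For every fixed $\varepsilon>0$, every instance and floorplan have a placement diagram with $O(n^{(1/4+\varepsilon)n})$ states. For infinitely many $n$, there are an instance and a floorplan for which every placement diagram has at least $n^{n/4}2^{-O(n)}$ states.
\end{mythem}

\begin{myprf}
For the upper bound, let the source branch over all plans. Process the blocks of the first group in turn, choosing a safe local filling for each and performing its actions. A state records the plan and the signatures already chosen. Within a block it also records the current local filling and the number of its actions performed. Each complete selection leads to a state for its plan and key. Build the mirror image for the second group, ending at the sink, and join matching keys of the same plan. By Step 4 above, this is a placement diagram. It has $n^{n/4+O(n/q)}$ states.

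\textit{The inner rectangles.} For the lower bound, let $g$ be even and put $M=g^{g/2}$. Take $g^2$ rectangles whose widths and heights are independent and uniform in $\{1,\dots,M\}$. An \textit{arrangement} puts them, unrotated, into the cells of a $g\times g$ array. A \textit{line} is a row or a column. Sums in a row refer to widths, and sums in a column refer to heights.

Call an arrangement \textit{good} if, for every line, every $k$ and every $k$ cells of that line, at most $8^g\binom{g^2}{k}/M$ other sets of $k$ rectangles have the same sum as the rectangles in those cells. Two distinct sets have equal sums with probability at most $1/M$. By Markov's inequality, a fixed arrangement fails to be good with probability at most $2g\cdot2^g\cdot8^{-g}\le1/2$. Fix the sizes so that at least half of all arrangements are good. Each line sum has at most $gM$ possible values. Hence some row sums $s_1,\dots,s_g$ and column sums $t_1,\dots,t_g$ are shared by at least
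\begin{equation}\label{eq:many}
\frac{(g^2)!}{2(gM)^{2g}}\ge g^{g^2}\,2^{-O(g^2)}
\end{equation}
good arrangements.

\textit{The floorplan and the frame.} Start from $n=(g+2)^2$ marked unit squares $(i,j)$, with rows $i=0,\dots,g+1$ numbered upwards and columns $j=0,\dots,g+1$ numbered rightwards. For a small $\eta>0$, move the sides between neighbours in row $i$ to the right by $i\eta$. Move the sides between neighbours in column $j$ down by $j\eta$. A small unmarked room opens at each inner grid point, and we obtain a floorplan.

Let $X(i,j)$ and $Y(i,j)$ be the coordinates of the right and top segments of room $(i,j)$. Each row is an $x$-chain and each column is a $y$-chain. The unmarked rooms impose exactly the inequalities
\begin{equation}\label{eq:holes}
X(i,j)\le X(i+1,j),\qquad Y(i,j+1)\le Y(i,j)\qquad(0\le i,j\le g).
\end{equation}

Put $\Lambda=gM$, $W=H=(g+4)\Lambda$ and $s_0=s_{g+1}=t_0=t_{g+1}=g$. We add one rectangle for each room on the boundary of the array. It has width $(i+1)\Lambda$ for room $(i,0)$, and width $W-(i+1)\Lambda-s_i$ for room $(i,g+1)$. It has height $(g+2-j)\Lambda$ for room $(0,j)$, and height $H-(g+2-j)\Lambda-t_j$ for room $(g+1,j)$. All sides of these rectangles not yet specified equal $1$.

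Call a filling \textit{standard} if these rectangles are in their own rooms and nothing is rotated. A standard filling is feasible exactly when its arrangement has the line sums $s_i$ and $t_j$. Indeed, feasibility bounds each line sum by its target. The totals agree, so all these bounds are equalities. Conversely, if the sums are right, take the partial sums along rows and columns as coordinates. They satisfy (\ref{eq:holes}), because the $g$ middle rooms of a line contribute at most $\Lambda$.

\textit{Counting states.} Take a placement diagram and delete all arcs whose actions occur in no standard filling. Consider one of the good arrangements counted in (\ref{eq:many}), and follow a path that produces it. Call an inner line \textit{heavy} once more than $g/2$ of its $g$ inner cells are filled. Stop at the first state $z$ at which exactly $g/2$ rows are heavy.

For a line $P$, let $\mu_P$ be the smaller of its numbers of filled and unfilled inner cells at this moment. In each column, exactly $g/2$ cells lie on one heavy line and one line that is not heavy. If such a cell is unfilled, it is counted by $\mu_P$ for the heavy line. If it is filled, it is counted for the other line. Thus $\sum_P\mu_P\ge g^2/2$.

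The beginning of any source--sink path through $z$ can be joined to the end of any other, and the result is a feasible standard filling. So on reaching $z$, all these paths have filled the same cells and have the same partial sum in every line. Their sums over the unfilled cells agree as well.

For $k\le g$ we have $\binom{g^2}{k}\le e^g g^k$. Since our arrangement is good, the set of rectangles in the filled or the unfilled part of a line has at most $2^{O(g)}g^{\max(0,\,k-g/2)}$ possibilities, where $k$ is the size of that part. The set of rectangles in the whole line $P$ thus has at most $2^{O(g)}g^{g/2-\mu_P}$ possibilities. An arrangement is determined by the sets in its $2g$ lines. So at most
\[
2^{O(g^2)}\,g^{\,g^2-\sum_P\mu_P}\le 2^{O(g^2)}\,g^{g^2/2}
\]
arrangements have a path through $z$. By (\ref{eq:many}), there are at least $g^{g^2/2}2^{-O(g^2)}=n^{n/4}2^{-O(n)}$ states. $\square$
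\end{myprf}

\section{Open problem}
We have shown that the real-parameter RP problem can be solved in $O(n^{(1/4+\varepsilon)n})$ steps for every fixed $\varepsilon>0$, and that placement diagrams admit no smaller exponent in the worst case. Theorem \ref{thm:diagram} does not restrict an algorithm that discards some feasible fillings and keeps only enough to find one. Can such an algorithm achieve an exponent below $1/4$?

The Crossing Lemma and the Cutting Lemma both rely on planarity, so they do not apply to the three-dimensional problem raised in \cite{huang}. Can the packing of $n$ boxes with real sides be decided in $O(n^{cn})$ steps for some $c<1$?

\begin{thebibliography}{99}
\bibitem{ackerman} E. Ackerman, G. Barequet, R. Y. Pinter, A bijection between permutations and floorplans, and its applications, Discrete Appl. Math. 154 (2006) 1674--1684.
\bibitem{baker} B. S. Baker, Approximation algorithms for NP-complete problems on planar graphs, J. ACM 41 (1994) 153--180.
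\bibitem{borodin} A. Borodin, A. Razborov, R. Smolensky, On lower bounds for read-$k$-times branching programs, Comput. Complexity 3 (1993) 1--18.
\bibitem{chang} Y.-C. Chang, Y.-W. Chang, G.-M. Wu, S.-W. Wu, B*-trees: a new representation for non-slicing floorplans, Proc. DAC, 2000.
\bibitem{frank} A. Frank, \'E. Tardos, An application of simultaneous Diophantine approximation in combinatorial optimization, Combinatorica 7 (1987) 49--65.
\bibitem{guo} P.-N. Guo, C.-K. Cheng, T. Yoshimura, An O-tree representation of non-slicing floorplan and its applications, Proc. DAC, 1999.
\bibitem{hong} X. Hong et al., Corner block list: an effective and efficient topological representation of non-slicing floorplan, Proc. ICCAD, 2000.
\bibitem{horowitz} E. Horowitz, S. Sahni, Computing partitions with applications to the knapsack problem, J. ACM 21 (1974) 277--292.
\bibitem{huang} W. Huang, T. Ye, D. Chen, Bottom-left placement theorem for rectangle packing, arXiv:1107.4463, 2011.
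\bibitem{iori} M. Iori, V. L. de Lima, S. Martello, F. K. Miyazawa, M. Monaci, Exact solution techniques for two-dimensional cutting and packing, arXiv:2004.12619, 2020.
\bibitem{jansen} K. Jansen, F. Land, K. Land, Bounding the running time of algorithms for scheduling and packing problems, SIAM J. Discrete Math. 30 (2016) 343--366.
\bibitem{lipton} R. J. Lipton, R. E. Tarjan, A separator theorem for planar graphs, SIAM J. Appl. Math. 36 (1979) 177--189.
\bibitem{murata} H. Murata, K. Fujiyoshi, S. Nakatake, Y. Kajitani, VLSI module placement based on rectangle-packing by the sequence-pair, IEEE Trans. Comput.-Aided Des. 15 (1996) 1518--1524.
\bibitem{silvanus} J. Silvanus, J. Vygen, Few sequence pairs suffice: representing all rectangle placements, arXiv:1708.09779, 2017.
\end{thebibliography}

\end{document}
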